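# Skorokhod Embedding and Stable Processes in Controller-and-Stopper Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller steers a diffusion in $\mathbb R^d$ by choosing its drift and an invertible volatility matrix from a fixed compact set. We assume that $d\ge3$, or that $d=2$ and the covariances are not all proportional. We determine the laws that a stopper, with private randomization and an unbounded horizon, can give to the stopped state whatever the control. The criterion is a potential inequality for the fundamental solution of a Bellman operator. If this solution is not locally integrable, only measures concentrated at the starting point qualify. Otherwise it is the Green function of a possibly killed Lévy process, and one non-anticipating randomized time change turns the state into that process under every control. For driftless controls with covariance between $I$ and $\kappa I$, the second case occurs exactly when $\kappa<\frac{d+1}{d-1}$. The process is then isotropic stable of index $d+1-\kappa(d-1)$, and no larger index is possible.

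## 1. Introduction

We study a game played with a diffusion $X^\alpha$ in $\mathbb R^d$. The controller chooses its drift and volatility through a control $\alpha$. The stopper answers with a non-anticipating strategy $\pi$, which assigns a time $\pi[\alpha]$ to each control. She is given a measure $\nu$, and she wins if
$$X^\alpha_{\pi[\alpha]}\sim\nu\qquad\text{for every control }\alpha. \tag{1.1}$$
We then call $\nu$ *enforceable*. Which measures are enforceable?

In the usual controller-and-stopper game the stopper minimizes an expected cost. Karatzas and Sudderth [11] solved that game for linear diffusions, and Karatzas and Zamfirescu [12] treated drift control in several dimensions. Bayraktar and Huang [3] allowed volatility control and introduced the stopping strategies used here. Path-dependent extensions are due to Nutz and Zhang [16], Bayraktar and Yao [4] and Perninge [17].

The theorem of [3] says that, for one cost, a strategy guarantees as much as advance knowledge of the whole control. Condition (1.1) imposes infinitely many equalities at once, so that theorem does not decide it. The difficulty is that an embedding for a given control balances mass between scenarios. It therefore depends on what the controller would have done in scenarios that never occur, which a strategy cannot know.

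Without a controller, (1.1) is the Skorokhod embedding problem. Rost [18] solved it for transient Markov processes by comparing potentials; see [9] for recent constructions. In one dimension a driftless controller only changes the clock, and embeddings that do not depend on the volatility are familiar [8, 19]. In several dimensions he also changes the shape of the path. Lovász and Winkler [15] stop an unknown but fixed finite Markov chain at its own stationary law. We know of no earlier work on (1.1) for multi-dimensional controlled diffusions.

We solve the problem when the drift and volatility range over a fixed compact set $M$ of nondegenerate coefficients, as specified in Section 2.1. Let $L^a$ be the generator for the action $a\in M$, and let $\Phi$ be the fundamental solution of $\min_aL^a\Phi=0$. Near the origin it is comparable to $|x|^{-\gamma}$, where $\gamma\ge d-2$ is the scaling exponent of Armstrong, Sirakov and Smart [1]. Theorem 6.1 shows that $\nu$ is enforceable by a randomized strategy if and only if
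$$\int\Phi(x+z)\,\nu(dz)\le\Phi(x)\qquad\text{for all }x. \tag{1.2}$$
This is also equivalent to embeddability under each control separately, so advance knowledge of the control is again worthless.

The answer changes abruptly at $\gamma=d$. If $\gamma\ge d$, the stopper can enforce no mass at all away from the starting point. If $\gamma<d$, the solution $\Phi$ of this *nonlinear, local* equation is the Green function of a *linear*, generally nonlocal operator, which generates a possibly killed Lévy process $Y$ (Proposition 4.1). Theorem 6.2 gives one non-anticipating randomized time change that turns every $X^\alpha$ into $Y$. Without drift, $Y$ is symmetric stable of index $d-\gamma$.

Theorem 6.2 is a multi-dimensional substitute for the Dambis–Dubins–Schwarz theorem. For example, one clock turns every driftless planar state process with covariance between $I$ and $2I$ into an exact Cauchy process, and this fails if $2$ is replaced by any larger number (Corollary 6.2). As an analytic by-product, when $\gamma<d$ all nonnegative classical supersolutions of the Bellman equation are excessive for $Y$ (Corollary 4.1).

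The proof starts from an observation of Landis [14]: superpositions of a function that is a subsolution for every action are again such subsolutions. For the class $I\le\sigma\sigma'\le\kappa I$, our threshold is his Cordes-type condition. This observation yields a domination principle, from which we build a resolvent in the manner of classical potential theory [5, 13]. We then show that the optimal stopping values associated with (1.2) are subsolutions for all actions at once (Proposition 4.2).

That property drives an explicit stopping rule whose error is small uniformly in the control (Proposition 5.1). The rule borrows the idea of steering a vector payoff from Blackwell [6], and that of carrying a constraint as a martingale from [7]. Compactness of randomized times, as in Baxter and Chacon [2], removes the error.

Our setting differs from [3] in that $M$ does not depend on the state, the noise is nondegenerate, the horizon is infinite, and the stopper may randomize. As in [3], a strategy need not be measurable as a function of the control. The approximate rules are explicit functionals of the observed path, but we do not claim this for the exact ones.

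Section 2 introduces the dynamics and $\Phi$, and Section 3 defines strategies and clocks. Section 4 constructs $Y$, and Section 5 gives the approximate rules. The main theorems are proved in Section 6. The proofs for Section 2 are in the Appendix.

### 1.1. Notation

- $C_c$ and $C_0$ denote the continuous functions on $\mathbb R^d$ that have compact support and that vanish at infinity, respectively.
- $B_R$ is the closed ball of radius $R$ about the origin.
- Measures are nonnegative. We write $P_\nu g(x):=\int g(x+z)\,\nu(dz)$.
- A process evaluated at time $\infty$, or after being killed, equals an isolated cemetery point, where every function vanishes. Laws may thus have mass less than one.

## 2. Preliminaries

### 2.1. The Set-up

Let $d\ge2$, and let $W$ be the canonical Brownian motion on $\Omega=C([0,\infty);\mathbb R^d)$, with augmented filtration $(\mathcal F_t)$. Let $M$ be a nonempty compact set of pairs $a=(b,\sigma)\in\mathbb R^d\times\mathbb R^{d\times d}$.

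**Standing assumption.** Every $\sigma$ is invertible. If $d=2$, the matrices $\sigma\sigma'$ are not all proportional.

A *control* is a progressively measurable $M$-valued process $\alpha=(b_t,\sigma_t)$. Set
$$X^\alpha_t:=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad L^au:=b\cdot Du+\tfrac12\operatorname{Tr}[\sigma\sigma'D^2u],\qquad H[u]:=\min_{a\in M}L^au.$$
We call $M$ *driftless* if every $b$ is zero. Two controls separate at the stopping time
$$\theta(\alpha,\beta):=\inf\Big\{t\ge0:\int_0^t|\alpha_s-\beta_s|\,ds>0\Big\},$$
and $X^\alpha=X^\beta$ up to that time. Let $\rho_R$ be the first time that $|X^\alpha|=R$. Itô's formula for $e^{kx_1}$, with $k$ large, gives
$$\sup_\alpha\mathbb E[\rho_R]<\infty. \tag{2.1}$$

### 2.2. The Fundamental Solution

We apply [1, Theorem 3] to the equation $\min_a\operatorname{Tr}[\sigma\sigma'D^2u]=0$ on $\mathbb R^d\setminus\{0\}$. That theorem says that the nonconstant solutions which are bounded below near $0$ and bounded above near infinity are exactly the functions $c\Phi_0+c'$ with $c>0$, for one function $\Phi_0$. Moreover, there is an exponent $\gamma>-1$ such that one of the following holds:

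- $\gamma\ne0$, $\gamma\Phi_0>0$, and $\Phi_0(tx)=t^{-\gamma}\Phi_0(x)$ for $t>0$;
- $\gamma=0$, and $\Phi_0(tx)=\Phi_0(x)-\log t$ for $t>0$.

The operator is concave, so $\Phi_0$ is $C^2$ by the Evans–Krylov theorem.

**Lemma 2.1.** *We have $\gamma\ge d-2$, with equality if and only if the matrices $\sigma\sigma'$ are all proportional. In particular $\gamma>0$. The function $\Phi_0$ is even.*

**Proposition 2.1.** *There is a unique positive $\Phi\in C^2(\mathbb R^d\setminus\{0\})$ such that $H[\Phi]=0$, $\Phi/\Phi_0\to1$ at the origin, and $\Phi\to0$ at infinity. If $M$ is driftless, then $\Phi=\Phi_0$.*

We put $\Phi(0):=\infty$. Note that $\Phi$ is locally integrable exactly when $\gamma<d$.

**Example 1.** Let $M=\{(b,\sigma):|b|\le\bar b,\ I\le\sigma\sigma'\le\kappa I\}$ with $\kappa>1$. For a convex decreasing radial function $u$,
$$2H[u]=u''+\big(\kappa(d-1)/r+2\bar b\big)u'.$$
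Hence $\gamma=\kappa(d-1)-1$, and $\Phi(x)$ is a multiple of $\int_{|x|}^\infty r^{-\gamma-1}e^{-2\bar br}\,dr$.

The controller can use $\Phi$ to keep away from any one point.

**Lemma 2.2.** *Let $\alpha$ be a control, $\theta$ an a.s. finite stopping time, and $x\in\mathbb R^d$. Suppose $\Phi(x+X^\alpha_\theta)\le c<\infty$ a.s. For each $\varepsilon>0$ there is a control $\beta$, equal to $\alpha$ on $[0,\theta)$, such that*
$$\mathbb E\big[\Phi(x+X^\beta_\tau);\ \tau\ge\theta\big]\le c+\varepsilon\qquad\text{for all stopping times }\tau.$$

## 3. Problem Formulation

The stopper holds a random variable $U$, uniform on $(0,1)$ and independent of $W$, which the controller does not see. A *randomized stopping time* has the form $\tau=\inf\{t:A_t\ge U\}$, where $A$ is adapted, right-continuous, nondecreasing and $[0,1]$-valued. With $A_{0-}=0$,
$$\mathbb E[g(X^\alpha_\tau)]=\mathbb E\int_{[0,\infty)}g(X^\alpha_t)\,dA_t.$$
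Lemma 2.2 extends to such times by integration over $U$.

**Definition 3.1.** A *stopping strategy* assigns a randomized stopping time $\pi[\alpha]$ to each control, so that for all $\alpha,\beta$, almost surely,
$$\min\{\pi[\alpha],\pi[\beta]\}\le\theta(\alpha,\beta)\quad\Longrightarrow\quad\pi[\alpha]=\pi[\beta]. \tag{3.1}$$
A measure $\nu$ is *enforceable* if some stopping strategy satisfies (1.1).

**Remark 3.1.** Condition (3.1) is [3, Definition 3.1(i)]. The other two conditions there concern later starting times. In terms of the processes $A^\alpha$, (3.1) says that $A^\alpha=A^\beta$ on the closed interval $[0,\theta(\alpha,\beta)]$. Randomization is needed even without a controller, as $\nu=\frac12\delta_0$ shows.

To describe many times at once, we use their conditional law given $W$.

**Definition 3.2.** Let $I$ be countable. A *plan* assigns to each control a probability kernel $\Lambda^\alpha(\omega,dT)$ from $\Omega$ to $[0,\infty]^I$. We require, for each $t$ and each Borel set $B$, that $\Lambda^\alpha(T\wedge t\in B)$ be $\mathcal F_t$-measurable and equal $\Lambda^\beta(T\wedge t\in B)$ a.s. on $\{\theta(\alpha,\beta)\ge t\}$. The minimum is taken coordinatewise.

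A *clock* is a plan indexed by the positive dyadic rationals under which $s\mapsto T_s$ is nondecreasing. It *extracts* a process $Z$ if, for every control, $(X^\alpha_{T_{s+}})_{s\ge0}$ has the law of $Z$ under $\mathbb P(d\omega)\Lambda^\alpha(\omega,dT)$.

For each coordinate $i$ of a plan, the process $A^\alpha_t:=\Lambda^\alpha(T_i\le t)$ is adapted. It therefore defines a randomized stopping time, and
$$A^\alpha=A^\beta\quad\text{on }[0,\theta(\alpha,\beta))\quad\text{a.s.} \tag{3.2}$$
This is slightly weaker than (3.1). Lemma 6.2 will supply the missing endpoint.

Finally, let
$$\mathcal K:=\{\nu:\ P_\nu\Phi\le\Phi\text{ on }\mathbb R^d\},\qquad V_g:=\sup_\alpha\inf_\tau\mathbb E[g(X^\alpha_\tau)]\quad(g\in C_c).$$
Thus $\mathcal K$ is the set of measures satisfying (1.2), and $V_g$ is the infinite-horizon version of the lower value in [3].

## 4. Potential Theory of $\Phi$

In this section and the next we assume $\gamma<d$. Put
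$$\Gamma(dz):=\Phi(-z)\,dz,\qquad Gf:=\Phi*f=P_\Gamma f.$$
The operator $G$ maps bounded functions of compact support into $C_0$. Since $P_\nu\Phi$ is lower semicontinuous, (1.2) holds everywhere once it holds almost everywhere. Hence $\nu\in\mathcal K$ if and only if $\Gamma*\nu\le\Gamma$.

Let $\mathcal S$ be the set of continuous $u:\mathbb R^d\to[0,\infty]$ that are $C^2$ and satisfy $H[u]\le0$ on $\{u<\infty\}$. It contains $1$ and $\Phi$.

**Lemma 4.1.** *Let $u\in\mathcal S$.*

*(i) Let $f\ge0$ be bounded and vanish outside a compact set $D$. If $Gf\le u$ on $D$, then $Gf\le u$ everywhere.*

*(ii) For all $\lambda,n,R>0$ there is $f\ge0$, vanishing outside $B_R$, such that $Gf\le u$ everywhere and $f=\min\{n,\lambda(u-Gf)\}$ on $B_R$.*

*Proof.* (i) Outside $D$, the function $Gf$ is $C^2$, and $L^aGf=(L^a\Phi)*f\ge0$ for *every* $a$. For $\varepsilon>0$ the open set $O=\{Gf-u>\varepsilon\}$ is bounded, and its closure meets neither $D$ nor $\{u=\infty\}$. At each point of $O$, some $a$ satisfies $L^a(Gf-u)\ge0$. The weak maximum principle [10, Theorem 3.1] shows that $O$ is empty.

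(ii) Extend functions on $B_R$ by zero. Then $G$ is a compact operator on $C(B_R)$, because translations of $\Phi$ are continuous in $L^1_{\rm loc}$. By Schauder's theorem, the map $f\mapsto\min\{n,\lambda(u-Gf)^+\}$ has a fixed point in $\{f\in C(B_R):0\le f\le n\}$. On the closure of $\{f>0\}$ we have $Gf\le u$. By (i) this holds everywhere, so the positive part can be dropped. $\square$

**Lemma 4.2.** *Every $\nu\in\mathcal K$ has mass at most one. If $\Gamma*\nu=\Gamma$, then $\nu=\delta_0$.*

*Proof.* Lemma 4.1(ii) with $u=1$ and $n=\lambda$ gives $f_\lambda$ with $Gf_\lambda\le1$ and $1-Gf_\lambda=f_\lambda/\lambda$ on $B_R$. As $\Phi$ is bounded below on $B_R$ by a positive constant, $\int f_\lambda$ is bounded in $\lambda$. So $Gf_\lambda\to1$ in $L^1(B_R)$ as $\lambda\to\infty$.

Integrate $P_\nu Gf_\lambda\le Gf_\lambda\le1$ against a bounded probability density $h$. Fatou's lemma gives $\int h(x)\,\nu(B_R-x)\,dx\le1$. Let $R\to\infty$ to obtain the first claim.

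Now suppose $\Gamma*\nu=\Gamma$, and take a nonzero $h\ge0$ in $C_c$. The function $Gh=P_\nu Gh$ attains its positive maximum on a compact set $D$. Hence $\nu$ has mass one and $D+\operatorname{supp}\nu\subset D$. Boundedness of $D$ forces $\nu=\delta_0$. $\square$

**Proposition 4.1.** *There is a possibly killed Lévy process $Y$, unique in law, whose marginals $\mu_s$ satisfy*
$$\int_0^\infty\mu_s\,ds=\Gamma.$$
*Each $\mu_s$ belongs to $\mathcal K$. If $M$ is driftless, then $Y$ is not killed and is symmetric stable of index $d-\gamma$.*

*Proof.* **Step 1.** Fix $\lambda>0$, and let $f_n$ be given by Lemma 4.1(ii) with $u=\Phi$ and $R=n$. Since $Gf_n\le\Phi$, the measures $f_n(-z)\,dz$ lie in $\mathcal K$ and have mass at most one. Let $q_\lambda$ be a vague limit point. On $B_n$,
$$0\le\lambda(\Phi-Gf_n)-f_n\le(\lambda\Phi-n)^+,$$
and the right side tends to zero in $L^1_{\rm loc}$. Convolve with $h\in C_c$ and pass to the limit, using $h,Gh\in C_0$. This gives
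$$\lambda\Gamma=q_\lambda+\lambda\,\Gamma*q_\lambda. \tag{4.1}$$

By iteration, $\lambda\Gamma=\sum_{k=1}^nq_\lambda^{*k}+\lambda\Gamma*q_\lambda^{*n}$. The series is therefore locally finite, so $q_\lambda^{*n}\to0$ vaguely. Since $G$ maps $C_c$ into $C_0$, the remainder also tends to zero vaguely. Thus
$$\lambda\Gamma=\sum_{k\ge1}q_\lambda^{*k}. \tag{4.2}$$
By (4.1), each vague limit point $q$ of $q_\lambda$ as $\lambda\to\infty$ satisfies $\Gamma*q=\Gamma$. Lemma 4.2 gives $q_\lambda\to\delta_0$. Consequently
$$\|P_{q_\lambda}g-g\|_\infty\to0\quad\text{as }\lambda\to\infty,\qquad g\in C_0. \tag{4.3}$$

**Step 2.** Put $\Gamma_\lambda:=q_\lambda/\lambda$. Evaluating $\lambda\lambda'\,\Gamma_\lambda*\Gamma_{\lambda'}*\Gamma$ in two ways by (4.1), we find
$$\Gamma_\lambda-\Gamma_{\lambda'}=(\lambda'-\lambda)\,\Gamma_\lambda*\Gamma_{\lambda'}. \tag{4.4}$$
By (4.3) and the Hille–Yosida theorem, the operators $P_{\Gamma_\lambda}$ form the resolvent of a strongly continuous semigroup of positive contractions on $C_0$. This semigroup commutes with translations, so it is that of a possibly killed Lévy process. By (4.4) and (4.2),
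$$\int_0^\infty\mu_s\,ds=\lim_{\lambda\downarrow0}\Gamma_\lambda=\lim_{\lambda\downarrow0}\sum_{k\ge1}(1-\lambda)^{k-1}q_1^{*k}=\Gamma.$$
In particular $\Gamma*\mu_s\le\Gamma$.

**Step 3.** The resolvent of any Lévy process with Green measure $\Gamma$ satisfies (4.1). The computation leading to (4.4), with $\lambda'=\lambda$, shows that it equals $\Gamma_\lambda$. This proves uniqueness.

If $M$ is driftless, then $\Phi$ is even and homogeneous of degree $-\gamma$. So $-Y$ and $(c^{-1}Y_{c^{d-\gamma}s})_{s\ge0}$, for $c>0$, have Green measure $\Gamma$, and hence have the law of $Y$. It follows that the killing rate is zero and that $Y$ is symmetric stable of index $d-\gamma$. $\square$

**Remark 4.1.** Rost's theorem [18] says that the laws of a transient Markov process at randomized stopping times are the measures whose potential is dominated by that of the initial law. So $\mathcal K$ is the set of stopping distributions of $Y$. We do not use this below.

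For a Lipschitz function $g$ of compact support, define
$$\mathcal Rg(x):=\sup_{\nu\in\mathcal K}P_\nu g(x)\ \ge\ g^+(x).$$
The next result is the link between $Y$ and the controlled diffusion.

**Proposition 4.2.** *We have $\mathcal Rg\in C_0$. For every $a\in M$, the inequality $L^a\mathcal Rg\ge0$ holds in the sense of distributions on $\{\mathcal Rg>g\}$.*

*Proof.* Write $Q=P_{q_\lambda}$, and let $(J_n)$ be the possibly killed random walk from $0$ with step law $q_\lambda$. Define $v(x):=\sup_N\mathbb E[g(x+J_N)]$, the supremum being over stopping times $N\le\infty$. Then $v$ is Lipschitz and $v=\max\{g,Qv\}$. By (4.2), $0\le v\le g^++\lambda Gg^+$, so $v\in C_0$.

For $h\ge0$ in $C_c$, (4.1) makes $Gh(x+J_n)$ a nonnegative supermartingale. Hence the law of each $J_N$ lies in $\mathcal K$, and $v\le\mathcal Rg$.

Put $u_\lambda:=Qv$ and $f_\lambda:=\lambda(v-Qv)=\lambda(g-u_\lambda)^+\in C_c$. Since $Q^nv\to0$ pointwise, (4.2) gives
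$$u_\lambda=\lambda^{-1}\sum_{k\ge1}Q^kf_\lambda=Gf_\lambda.$$
Let $\varepsilon_\lambda:=\|Qg-g\|_\infty$, so that $g\le u_\lambda+\varepsilon_\lambda$. For $\nu\in\mathcal K$ we obtain $P_\nu g\le P_\nu Gf_\lambda+\varepsilon_\lambda\le u_\lambda+\varepsilon_\lambda$. Therefore
$$u_\lambda\le\mathcal Rg\le u_\lambda+\varepsilon_\lambda .$$
By (4.3), $u_\lambda\to\mathcal Rg$ uniformly, so $\mathcal Rg\in C_0$. On the open set $\{\mathcal Rg>g+\varepsilon_\lambda\}$ we have $f_\lambda=0$, and hence $L^au_\lambda\ge0$. Let $\lambda\to\infty$. $\square$

**Corollary 4.1.** *Let $\gamma<d$. A measure $\nu$ satisfies $P_\nu u\le u$ for all $u\in\mathcal S$ if and only if $\nu\in\mathcal K$. In particular, $\mathbb E[u(x+Y_s)]\le u(x)$ for all $u\in\mathcal S$.*

*Proof.* Necessity follows from $\Phi\in\mathcal S$. Conversely, let $g\le u$ be Lipschitz with compact support. In the preceding proof, $Gf_\lambda\le g\le u$ on the support of $f_\lambda$. Lemma 4.1(i) gives $u_\lambda\le u$. Hence $P_\nu g\le\mathcal Rg\le u$ for $\nu\in\mathcal K$. Let $g\uparrow u$. $\square$

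## 5. Approximate Enforcement

We now match finitely many integrals of $\nu$, uniformly in the control. The stopper keeps track of the part of these integrals that she still owes. A dual variable $p_t$ measures how far that part is from what $\mathcal K$ can deliver from the current state.

**Proposition 5.1.** *Let $\nu\in\mathcal K$, let $\varphi:\mathbb R^d\to\mathbb R^n$ be Lipschitz with compact support, and let $\delta>0$. There is a continuous nondecreasing $[0,1]$-valued process $A_t$, given by a fixed measurable functional of $(X^\alpha_s,\alpha_s)_{s\le t}$, such that*
$$\Big|\mathbb E\int_0^\infty\varphi(X^\alpha_t)\,dA_t-\int\varphi\,d\nu\Big|\le\delta\qquad\text{for every control }\alpha.$$
*The functional depends on $\alpha$ only up to Lebesgue-null sets of times. The estimate also holds, conditionally on the initial $\sigma$-field, in any filtration in which $W$ is a Brownian motion.*

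*Proof.* Let $\ell>0$ bound both $|\varphi|$ and its Lipschitz constant. Put $z:=\int\varphi\,d\nu$. Fix $\varepsilon\in(0,1/36)$, and set $\eta:=\ell\sqrt\varepsilon$.

**Step 1: Smoothing.** The function $r^0(x,p):=\mathcal R(p\cdot\varphi)(x)$ is convex and positively homogeneous in $p\in\mathbb R^n$. It is Lipschitz in $x$ with constant $\ell|p|$, and in $p$ with constant $\mathcal R|\varphi|(x)\le\ell$. Let
$$r(x,p):=\iint r^0(x-\varepsilon x',p-\varepsilon p')\,k(x',p')\,dx'\,dp',$$
where $k$ is a smooth probability density supported in $\{|x'|\le1,\ |p'|\le1\}$. Then $r$ is smooth and convex in $p$, and each of its derivatives is bounded for $|p|\le2$. The Lipschitz bounds and Euler's identity for $r^0$ give
$$|r-r^0|\le\ell\varepsilon(1+|p|),\qquad|p\cdot r_p-r|\le\ell\varepsilon,\qquad|r_p|\le\ell. \tag{5.1}$$
Since $\mathcal R|\varphi|\in C_0$, we also have $\sup_p|r_p(x,p)|\to0$ as $|x|\to\infty$.

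Let $|p|\le1$ and $\Delta(x,p):=r^0(x,p)-p\cdot\varphi(x)$. Over the range of the mollification, $\Delta$ differs from $\Delta(x,p)$ by at most $4\ell\varepsilon$. By Proposition 4.2, $L^ar(x,p)\ge0$ for all $a$ whenever $\Delta(x,p)>4\ell\varepsilon$. Here $L^a$ acts on $x$.

Choose $\lambda>0$ such that $|L^ar|\le\lambda\ell\varepsilon$ for all $a$, $x$ and $|p|\le1$. Define the stopping rate
$$\chi(x,p):=\lambda\min\big\{1,\ \big(5-\Delta(x,p)/(\ell\varepsilon)\big)^+\big\}.$$
Then $-L^ar\le\ell\varepsilon\chi$, and $r-p\cdot\varphi\le7\ell\varepsilon$ wherever $\chi>0$. Thus
$$\chi\,(r-p\cdot\varphi)-L^ar\le8\ell\varepsilon\,\chi\qquad\text{for }a\in M,\ |p|\le1. \tag{5.2}$$

**Step 2: The rule.** Let $p_0$ minimize $r(0,p)-p\cdot z+\frac\eta2|p|^2$, so that
$$r_p(0,p_0)+\eta p_0=z. \tag{5.3}$$
Because $\nu\in\mathcal K$, we have $r^0(0,p)\ge p\cdot z$. Comparing with $p=0$ and using (5.1), we get $\frac\eta2|p_0|^2\le\ell\varepsilon(2+|p_0|)$. Since $6\sqrt\varepsilon<1$, it follows that $|p_0|<1$ and $\frac\eta2|p_0|^2\le3\ell\varepsilon$.

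Write $X=X^\alpha$. Starting from $S_0=1$ and $p_0$, solve path by path the ordinary differential equations
$$\dot S=-\chi S,\qquad(S\,r_{pp}+\eta I)\,\dot p=S\big[\chi\,(r_p-\varphi)-L^{\alpha_t}r_p\big], \tag{5.4}$$
where all functions are evaluated at $(X_t,p_t)$. The matrix on the left is at least $\eta I$. Hence the vector field is bounded and Lipschitz in $(S,p)\in[0,1]\times\{|p|\le1\}$, and it is measurable in $t$. Picard iteration gives a unique adapted solution up to $\zeta:=\inf\{t:|p_t|=1\}$. Set $A_t:=1-S_{t\wedge\zeta}$.

**Step 3: The estimate.** For $t\le\zeta$ define
$$N_t:=\int_0^t\varphi(X_s)\,dA_s+S_t\,r_p+\eta p_t,\qquad\mathcal E_t:=S_t\,(p_t\cdot r_p-r)+\tfrac\eta2|p_t|^2.$$
By Itô's formula and (5.4), $N$ has no drift. It is a bounded martingale up to $\zeta$, and $N_0=z$ by (5.3). The drift of $\mathcal E$ is
$$-\chi S(p\cdot r_p-r)+S\big(p\cdot L^{\alpha_t}r_p-L^{\alpha_t}r\big)+p\cdot(Sr_{pp}+\eta I)\dot p=S\big[\chi(r-p\cdot\varphi)-L^{\alpha_t}r\big].$$
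By (5.2), this is at most $8\ell\varepsilon\dot A_t$. Since $\mathcal E_0\le4\ell\varepsilon$, we obtain $\mathbb E[\mathcal E_{t\wedge\zeta}]\le12\ell\varepsilon$. On the other hand, $\mathcal E_{t\wedge\zeta}\ge-\ell\varepsilon+\frac\eta21_{\{\zeta\le t\}}$. Therefore $\mathbb P(\zeta<\infty)\le26\sqrt\varepsilon$.

Optional sampling for $N$ at $\zeta\wedge\rho_R$ now gives
$$\Big|\mathbb E\int_0^{\rho_R}\varphi(X_t)\,dA_t-z\Big|\le\eta+\ell\,\mathbb P(\zeta<\infty)+\sup_{|x|=R,\ p}|r_p(x,p)|.$$
As $R\to\infty$, the bound becomes at most $27\ell\sqrt\varepsilon$, which is less than $\delta$ for small $\varepsilon$.

We have used only that $W$ is a Brownian motion in the given filtration. This remains true after conditioning on an event of the initial $\sigma$-field, which proves the last assertion. $\square$

## 6. Exact Enforcement

Two things could go wrong when we pass to the limit in these rules. Mass could escape to infinite time, and the limit could react to a change of control at the very instant it begins. Both are excluded because the rules work for *all* controls.

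For a sequence of plans $\Lambda^m$, write $\mathbb E_m$ for expectation under $\mathbb P(d\omega)\Lambda^{m,\alpha}(\omega,dT)$.

**Lemma 6.1.** *Every sequence of plans $\Lambda^m$ with index set $I$ has a cluster point $\Lambda$, which is a plan, with the following property. Suppose $T_{i_1}\le\dots\le T_{i_k}$ under each $\Lambda^m$. Let $g_1,\dots,g_k\ge0$ belong to $C_c$, and assume that, uniformly in $\alpha$,*
$$\mathbb E_m\big[g_k(X^\alpha_{T_{i_k}})\big]\to z,\qquad\mathbb E_m\Big[\prod_jg_j(X^\alpha_{T_{i_j}})\Big]\to z'$$
*for constants $z,z'$. Then under $\Lambda$, for every $\alpha$, the times are ordered in the same way and the second expectation equals $z'$.*

*Proof.* The space $E=[0,\infty]^I$ is compact and metrizable. The probability kernels from $\Omega$ to $E$, modulo null sets, form a weak\* compact subset of the dual of $L^1(\Omega;C(E))$. By Tychonoff's theorem, $\Lambda^{m,\alpha}$ converges along one subnet for all $\alpha$. Call the limit $\Lambda^\alpha$.

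The conditions of Definition 3.2 say that, for bounded random variables $\xi$ and $\psi\in C(E)$,
$$\mathbb E\Big[(\xi-\mathbb E[\xi\mid\mathcal F_t])\int\psi(T\wedge t)\,d\Lambda^\alpha\Big]=0,\qquad\mathbb E\Big[\xi1_{\{\theta(\alpha,\beta)\ge t\}}\int\psi(T\wedge t)\,d(\Lambda^\alpha-\Lambda^\beta)\Big]=0.$$
These identities pass to the limit, and so does the ordering of the times.

Write $\tau=T_{i_k}$ and $\delta_m:=\sup_\alpha|\mathbb E_m[g_k(X^\alpha_\tau)]-z|$. Choose $C$ with $g_k\le C\Phi$. Given $\alpha$, take $\beta$ from Lemma 2.2 with $\theta=\rho_R$ and $x=0$. By (3.2), the event $\{\tau<\rho_R\}$ contributes the same amount to $\mathbb E_m[g_k(X_\tau)]$ under $\alpha$ and under $\beta$. Hence
$$\mathbb E_m\big[g_k(X^\alpha_\tau);\ \tau\ge\rho_R\big]\le2\delta_m+C\max_{|x|=R}\Phi(x).$$
Together with (2.1), this gives
$$\mathbb E_m[g_k(X^\alpha_\tau);\ \tau>t]\le2\delta_m+w(t),$$
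where $w(t)\to0$ as $t\to\infty$, and $w$ depends on neither $m$ nor $\alpha$.

Let $c_t$ be a continuous cutoff equal to $1$ on $[0,t]$ and to $0$ on $[t+1,\infty]$. The function $c_t(\max_jT_{i_j})\prod_jg_j(X^\alpha_{T_{i_j}})$ is bounded and continuous in $T\in E$. Its expectation under $\Lambda$ is therefore within $w(t)\prod_{j<k}\|g_j\|_\infty$ of $z'$. Let $t\to\infty$. $\square$

**Lemma 6.2.** *Suppose that a family $(A^\alpha)$ of randomized stopping times satisfies (3.2) and gives the stopped state the same law for every control. Then it satisfies (3.1).*

*Proof.* Let $\theta\le\theta(\alpha,\beta)$ be a stopping time. We claim that, for every $\mathcal F_\theta\otimes\mathcal B(\mathbb R^d)$-measurable $F\ge0$,
$$\mathbb E\int_{[\theta,\infty)}F(\omega,X^\alpha_t)\,dA^\alpha_t=\mathbb E\int_{[\theta,\infty)}F(\omega,X^\beta_t)\,dA^\beta_t. \tag{6.1}$$
For $B\in\mathcal F_\theta$, consider the control that switches from $\alpha$ to $\beta$ at time $\theta$ on $B$. By (3.2), its pair $(X,A)$ is that of $\beta$ on $B$ and that of $\alpha$ on $B^c$. Comparing its stopped law with that of $\alpha$, we get
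$$\mathbb E\Big[1_B\int g(X^\alpha)\,dA^\alpha\Big]=\mathbb E\Big[1_B\int g(X^\beta)\,dA^\beta\Big]$$
for bounded Borel $g$. Subtract the common integral over $[0,\theta)$. The monotone class theorem then yields (6.1).

Now let $\theta=\theta(\alpha,\beta)$, and work on $\{\theta<\infty\}$. Let $\theta_n$ be the first time after $\theta$ that $|X^\alpha-X^\alpha_\theta|=1/n$. Apply (6.1) at $\theta_n$, with $F=1_{\{x=X^\alpha_\theta\}}$, to $\alpha$ and to a control that is constant after $\theta_n$. A nondegenerate Brownian motion with drift does not hit points when $d\ge2$, so both sides vanish.

By nondegeneracy, $\theta_n\downarrow\theta$. Hence $dA^\alpha$ does not charge $\{t>\theta:X^\alpha_t=X^\alpha_\theta\}$, and the same holds for $\beta$. Taking $F=1_B1_{\{x=X^\alpha_\theta\}}$ in (6.1) now shows that the $\mathcal F_\theta$-measurable jumps of $A^\alpha$ and $A^\beta$ at $\theta$ coincide. $\square$

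We can now prove the main results. The standing assumption of Section 2.1 remains in force, and $\gamma$ is again arbitrary.

**Theorem 6.1.** *For a finite measure $\nu$ on $\mathbb R^d$, the following are equivalent.*

*(i) $\nu$ is enforceable.*

*(ii) For each control $\alpha$ there is a randomized stopping time $\tau$ with $X^\alpha_\tau\sim\nu$.*

*(iii) $V_g\le\int g\,d\nu$ for all $g\in C_c$.*

*(iv) $\int\Phi(x+z)\,\nu(dz)\le\Phi(x)$ for all $x\in\mathbb R^d$.*

*If $\gamma\ge d$, the only such measures are $c\delta_0$ with $0\le c\le1$.*

*Proof.* The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

Assume (iii). Let $x\ne0$, and let $h\in C_c$ satisfy $0\le h\le\Phi(x+\cdot)$. Lemma 2.2 with $\theta=0$ gives $V_{-h}\ge-\Phi(x)$. Hence $\int h\,d\nu\le\Phi(x)$, and (iv) follows by monotone convergence.

Assume (iv) and $\gamma\ge d$. Integrate (iv) over an open ball $B$ whose closure avoids the origin. The right side is finite, while $\int_B\Phi(x+z)\,dx=\infty$ for $z\in-B$. So $\nu(-B)=0$. Thus $\nu=c\delta_0$, and (iv) gives $c\le1$. This measure is enforced by $A\equiv c$.

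Finally, assume (iv) and $\gamma<d$. Let $(\varphi_j)$ be a sequence of Lipschitz functions of compact support that is dense in $C_0$. Apply Proposition 5.1 with $\varphi=(\varphi_1,\dots,\varphi_m)$ and $\delta=1/m$. This gives plans with a single index whose stopped laws converge vaguely to $\nu$, uniformly in $\alpha$. By Lemma 6.1, some plan has stopped law $\nu$ for every control. By Lemma 6.2, it defines a stopping strategy. $\square$

**Theorem 6.2.** *Let $\gamma<d$. A possibly killed Lévy process $Z$, started at $0$, can be extracted by a clock if and only if all its marginals belong to $\mathcal K$. In particular, the process $Y$ of Proposition 4.1 can be extracted.*

*Proof.* If a clock extracts $Z$, each $T_{s+}$ defines a randomized stopping time. So necessity follows from Theorem 6.1.

Conversely, suppose that the marginals $\nu_s$ of $Z$ lie in $\mathcal K$. Fix $m$ and put $\nu=\nu_{2^{-m}}$. Choose $R$ with $\nu(\partial B_R)=0$ and $\nu(B_R^c)\le4^{-m}/2$. If sub-probability measures converge vaguely to $\nu$, their restrictions to $B_R$ converge weakly, and the Fourier transforms of the restrictions converge locally uniformly.

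Apply Proposition 5.1 with sufficiently many of the $\varphi_j$ and a sufficiently small $\delta$. Replace the resulting time $\tau$ by $\infty$ when $X_\tau\notin B_R$. By the preceding paragraph, we obtain a rule for which
$$\Big|\mathbb E\big[e^{i\xi\cdot X^\alpha_\tau};\ \tau<\infty\big]-\hat\nu(\xi)\Big|\le4^{-m}\qquad\text{for all }\alpha\text{ and }|\xi|\le m. \tag{6.2}$$
This bound also holds conditionally on the initial $\sigma$-field.

Put $\tau_0=0$. If $\tau_j<\infty$, obtain $\tau_{j+1}-\tau_j$ by applying the rule to $(X^\alpha_{\tau_j+\cdot}-X^\alpha_{\tau_j},\alpha_{\tau_j+\cdot})$, with a fresh independent uniform variable. Otherwise put $\tau_{j+1}=\infty$. The conditional law of $T_s:=\tau_{\lfloor2^ms\rfloor}$ given $W$ is a clock $\Lambda^m$.

Fix dyadic times $0=s_0<s_1<\dots<s_k$ and vectors $\xi_1,\dots,\xi_k$. For large $m$, successive conditioning and (6.2) give
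$$\Big|\mathbb E_m\Big[\prod_je^{i\xi_j\cdot(X^\alpha_{T_{s_j}}-X^\alpha_{T_{s_{j-1}}})};\ T_{s_k}<\infty\Big]-\prod_j\hat\nu_{s_j-s_{j-1}}(\xi_j)\Big|\le s_k2^{-m}.$$
Apply Lévy's continuity theorem along an arbitrary sequence of controls. It shows that the law of $(X^\alpha_{T_{s_1}},\dots,X^\alpha_{T_{s_k}})$ on $(\mathbb R^d)^k$ converges weakly to that of $(Z_{s_1},\dots,Z_{s_k})$, uniformly in $\alpha$.

Lemma 6.1 now yields a clock under which these laws agree for every control. Since the cemetery is absorbing, $X^\alpha_T$ and $Z$ have the same law on the dyadic rationals. The paths of $X^\alpha$ are continuous and those of $Z$ are right-continuous, so taking right limits in $s$ completes the proof. $\square$

Heavy tails cannot be avoided, and the index $d-\gamma$ is the best possible.

**Corollary 6.1.** *Let $M$ be driftless, with covariances that are not all proportional, and let $\gamma<d$. Then every enforceable probability measure $\nu\ne\delta_0$ satisfies $\int|x|^{d-\gamma}\,\nu(dx)=\infty$. In particular, it cannot be enforced within a bounded horizon.*

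*Proof.* By Lemma 2.1, $d-\gamma<2$. The characteristic exponent $\psi$ of $Y$ is real, continuous and homogeneous of degree $d-\gamma$. It is positive away from $0$, since $\Gamma$ is not carried by a hyperplane. For a standard Gaussian vector $\xi$, Fubini's theorem gives
$$\int e^{-\varepsilon^2|x|^2/2}\,(\Gamma-\Gamma*\nu)(dx)=\mathbb E\int\frac{1-\cos(\varepsilon\xi\cdot x)}{\psi(\varepsilon\xi)}\,\nu(dx).$$
The last integrand is at most $C|x|^{d-\gamma}$, and it tends to zero as $\varepsilon\downarrow0$. If the moment were finite, the nonnegative measure $\Gamma-\Gamma*\nu$ would vanish. Lemma 4.2 would then give $\nu=\delta_0$. For the last claim, note that the state at a bounded time has all moments. $\square$

**Corollary 6.2.** *Let $d\ge2$, $\kappa>1$, and $M=\{(0,\sigma):I\le\sigma\sigma'\le\kappa I\}$.*

*(i) If $\kappa\ge\frac{d+1}{d-1}$, every enforceable measure is concentrated at the origin.*

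*(ii) If $\kappa<\frac{d+1}{d-1}$, a measure $\nu$ is enforceable if and only if*
$$\int|x+z|^{1-\kappa(d-1)}\,\nu(dz)\le|x|^{1-\kappa(d-1)}\qquad\text{for all }x.$$

*(iii) An isotropic stable process of index $\vartheta\in(0,2]$ can be extracted if and only if $\vartheta\le d+1-\kappa(d-1)$.*

*Proof.* Parts (i) and (ii) follow from Example 1 and Theorem 6.1. Part (i) also gives (iii) when $\gamma\ge d$.

Let $\gamma<d$. Since $\Gamma$ is rotation invariant, $Y$ is isotropic, and its index is $d+1-\kappa(d-1)$. An isotropic stable process of at most this index is subordinate to $Y$. Its marginals are mixtures of the $\mu_s$, so they lie in $\mathcal K$ and Theorem 6.2 applies. A larger index is excluded by Corollary 6.1. $\square$

**Remark 6.1.** Suppose that the state-dependent coefficients $(b,\sigma)(t,x,u)$ of [3] take their values in $M$. Evaluated along the solution, they form a control in our sense, which depends on the original control without anticipation. The strategies and clocks above therefore apply to those dynamics too, started at the origin. Only the necessity statements use the controller's access to all of $M$.

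## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

Fix $a\in M$, and change coordinates linearly so that $\sigma\sigma'=I$. Then $\Delta\Phi_0\ge0$. The Laplacian of the spherical mean of $\Phi_0$ is a positive multiple of $(\gamma-d+2)|x|^{-\gamma-2}$, also when $\gamma=0$. Hence $\gamma\ge d-2$.

If equality holds, then $\Phi_0$ is harmonic. By its scaling, its restriction to the unit sphere is harmonic on the sphere, and so is constant. In the original coordinates, $\Phi_0$ is then a strictly decreasing function of $x'(\sigma\sigma')^{-1}x$, for every $a$. So the covariances are proportional. Conversely, proportional covariances give Laplace's equation in suitable coordinates, and $\gamma=d-2$.

By uniqueness and homogeneity, $\Phi_0(-x)=c\Phi_0(x)$ for some $c>0$. Applying this twice gives $c=1$. $\square$

### A.2. Proof of Proposition 2.1

If $\Phi$ and $\tilde\Phi$ are two such functions, then $\Phi\le(1+\varepsilon)\tilde\Phi+\varepsilon$ near the origin and near infinity. The maximum principle extends this inequality to all points, which gives uniqueness.

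In the driftless case, take $\Phi=\Phi_0$. Otherwise fix an action with $b\ne0$, and let $\Psi$ be the Green function of its generator with pole at $0$. It is positive, tends to $\infty$ at the origin and to $0$ at infinity, and satisfies $H[\Psi]\le0$.

Choose $q\in(0,1)$ with $\gamma(1-q)<1$, and put $\Phi^\pm:=\Phi_0\pm\Phi_0^q$; compare [1, Lemma 3.3]. The second-order part of $L^a\Phi^\pm$ is
$$\tfrac12\big(1\pm q\Phi_0^{q-1}\big)\operatorname{Tr}[\sigma\sigma'D^2\Phi_0]\ \mp\ \tfrac12q(1-q)\,\Phi_0^{q-2}\,|\sigma'D\Phi_0|^2.$$
Since $x\cdot D\Phi_0=-\gamma\Phi_0$, the last term has size at least $c|x|^{-q\gamma-2}$. Near the origin it dominates the drift term, which is $O(|x|^{-\gamma-1})$. Hence $H[\Phi^+]\le0\le H[\Phi^-]$ on $B_{r_0}\setminus\{0\}$ for some $r_0>0$.

Put $c_0:=\max_{|x|=r_0}\Psi$, and choose $r_1<r_0$ such that $\Psi>2c_0$ on $\{|x|=r_1\}$. For a large constant $C$, define
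$$\underline\Phi:=(\Phi^--C)^+1_{B_{r_0}},\qquad\overline\Phi:=\begin{cases}\Phi^++Cc_0,&|x|\le r_1,\\ \min\{\Phi^++Cc_0,\ C\Psi\},&r_1\le|x|\le r_0,\\ C\Psi,&|x|\ge r_0.\end{cases}$$
Near each of the two spheres, the adjoining formulas agree. So $\underline\Phi\le\overline\Phi$ are a continuous viscosity subsolution and supersolution on $\mathbb R^d\setminus\{0\}$.

Solve $H[u_n]=0$ on $\{1/n<|x|<n\}$ with boundary values $\underline\Phi$; see [10, Chapter 17]. By comparison, $\underline\Phi\le u_n\le\overline\Phi$. The interior Evans–Krylov estimates give a subsequence converging locally in $C^2$ to a solution $\Phi$. The barriers give the required behavior at the origin and at infinity, and the strong maximum principle gives $\Phi>0$. $\square$

### A.3. Proof of Lemma 2.2

Let $\hat a(y)$ be a Borel minimizer of $a\mapsto L^a\Phi(y)$, and put $\theta_0:=\theta$. From time $\theta_k$, use the action $a_k:=\hat a(x+X_{\theta_k})$ until
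$$\theta_{k+1}:=\inf\{t\ge\theta_k:\ L^{a_k}\Phi(x+X_t)\ge\varepsilon e^{-t}\}.$$
This defines $\beta$ and $X=X^\beta$ up to the first time $\zeta$ at which either $x+X$ hits $0$ or the $\theta_k$ accumulate.

On $[\theta,\zeta)$, the process $\Phi(x+X_t)+\varepsilon e^{-t}$ is a nonnegative local supermartingale, so its paths are a.s. bounded. Thus $x+X$ stays away from $0$.

If $\zeta<\infty$, then $\theta_k\uparrow\zeta$, and $x+X_{\theta_k}$ converges to a nonzero point. But
$$L^{a_k}\Phi(x+X_{\theta_{k+1}})-L^{a_k}\Phi(x+X_{\theta_k})\ge\varepsilon e^{-\zeta}\qquad\text{for all }k.$$
This contradicts the continuity of $L^a\Phi$, which is uniform in $a$. Hence $\zeta=\infty$ a.s., and optional sampling gives the claim. $\square$
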